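# Minimum distance estimators of the Pickands dependence function: convergence in Hölder and Lipschitz norms and an expansion without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the rank-based minimum distance estimator of a multivariate Pickands dependence function $A$, for i.i.d. data in fixed dimension. It is known to satisfy a central limit theorem in the supremum norm. For extreme-value copulas and smooth, sufficiently decaying weights, we determine the Hölder norms in which this theorem holds locally in the interior of the simplex. It holds in the Lipschitz norm if $A$ is twice continuously differentiable, and in the Hölder norm of order $s<1$ if the gradient of $A$ is little Hölder of order $s$. Both conditions are necessary if the weight is positive and no two components are perfectly dependent. In dimension two this gives a root-$n$ functional limit theorem for the spectral distribution function, on compact subintervals of an open set where it has a continuous density. We also prove an expansion of the estimator on the whole simplex, with a remainder of order $(\log n)^4/n$ plus the truncation level of the empirical copula. It needs no smoothness and holds for every copula bounded below by a power of the independence copula, under a matching bound on the weight. Pointwise Berry–Esseen bounds follow under a smoothness condition along a single ray.

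**Keywords:** extreme-value copula, Pickands dependence function, minimum distance estimation, Hölder space, spectral measure, Berry–Esseen bound

**AMS subject classifications:** 62G05, 62G20, 62G32, 60F17

## 1. Introduction

Let $X=(X_1,\dots,X_d)$ have continuous margins and copula $C$, and put
$$\ell(z)=-\log C(e^{-z_1},\dots,e^{-z_d}),\qquad z\in[0,\infty)^d .$$
The copula is of extreme-value type exactly when $\ell$ is homogeneous of order one. In that case $\ell$ is convex, $\max_jz_j\le\ell(z)\le\sum_jz_j$, and its partial derivatives lie in $[0,1]$ where they exist. Its restriction $A$ to the simplex $\Delta=\{t\in[0,1]^d:\sum_jt_j=1\}$ is the Pickands dependence function.

Nonparametric estimation of $A$ goes back to [Pickands, 1981] and [Capéraà et al., 1997], where the margins are known. Rank-based versions were analysed in [Genest and Segers, 2009] and [Gudendorf and Segers, 2012]. Minimum distance estimators $\hat A_n$ were introduced for $d=2$ in [Bücher et al., 2011] and extended to all dimensions by Berghaus, Bücher and Dette [Berghaus et al., 2013]. Theorem 3.1 of the latter paper gives weak convergence of $\sqrt n(\hat A_n-A^*)$ in $\ell^\infty(\Delta)$, where $A^*$ is a best approximation that equals $A$ for extreme-value copulas. It assumes continuous first-order partial derivatives and $C\ge\Pi$, the independence copula.

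Later work covers other estimators and serial dependence, see [Peng et al., 2013], [Berghaus et al., 2017] and [Berghaus and Segers, 2018]. The convergence there is pointwise or uniform, and [Bücher et al., 2014] treat non-smooth copulas in weaker topologies. Such results give no limit theory for the derivatives of the estimator, although the spectral measure is read off from the derivatives of $A$. For known margins, the link between these derivatives and the distribution of ratios of the observations was used in [Capéraà et al., 1997] and [Zhang et al., 2008]. Rank-based limit theorems for a bivariate spectral measure are due to [Einmahl et al., 2001] and [Einmahl and Segers, 2009]. They concern the larger domain-of-attraction model and have rate $\sqrt k$ with $k=o(n)$.

Quantitative approximations in this area rest on Stute's representation, see [Stute, 1984], [Segers, 2012] and, for high dimensions, [Bücher and Pakzad, 2025]. Under second-order conditions it linearizes the empirical copula with an error of order $n^{-3/4}$, up to logarithms. An analogue for tail dependence functions is given in [Bücher et al., 2026].

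This paper strengthens the theorem of [Berghaus et al., 2013] in two ways, both for i.i.d. data.

The first is an expansion of $\hat A_n$ on the whole simplex whose remainder, apart from truncation, is of order $n^{-1}$ up to logarithms. It holds for all copulas $C\ge\Pi^\kappa$ under a matching bound on the weight, without any smoothness, and it implies the earlier theorem.

The second, which is our main result, replaces the supremum norm by Hölder norms up to and including the Lipschitz norm. It concerns extreme-value copulas and smooth weights, and it is local in the interior of $\Delta$. Its conditions on $A$ are necessary and sufficient when the weight is positive and perfect dependence is excluded. To our knowledge, no such result is available for a rank-based estimator of $A$.

Two ideas in the proofs come from earlier work. Splitting a rank statistic into an empirical part and a random drift follows [van der Vaart and Wellner, 2007]; see also [Radulović et al., 2017]. Enclosing a randomly perturbed sector between simpler sets is in the spirit of [Einmahl et al., 2001].

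Section 2 introduces the estimator and computes its gradient. Section 3 contains the expansion and Section 4 the convergence in stronger norms. The longer proofs are collected in Section 5.

## 2. The estimator and its gradient

Let $X_1,\dots,X_n$ be independent copies of $X$. Let $U_i\sim C$ be their marginal probability transforms and $Y_{ij}=-\log U_{ij}$. We write $P$ for the law of one observation and $P_n$ for the empirical measure. The empirical distribution function of the $U_i$ is $G_n$, and $\alpha_n=\sqrt n(G_n-C)$. Their margins are $G_{nj}$ and $\alpha_{nj}$. Operations on vectors act componentwise, $\|\cdot\|$ is the maximum norm, and $e_j$ is the $j$th unit vector.

Let $\hat U_{ij}$ be the rank of $X_{ij}$ divided by $n+1$, and let $C_n$ be the empirical distribution function of the $\hat U_i$. Fix $\gamma>1/2$ and set $\tilde C_n=C_n\vee n^{-\gamma}$. For a measurable weight $\nu\ge0$ with $\int_0^\infty x\nu(x)\,dx=1$ and $t\in[0,\infty)^d$, define
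$$A^*(t)=\int_0^\infty\ell(xt)\,\nu(x)\,dx,\qquad \hat A_n(t)=-\int_0^\infty\log\tilde C_n(e^{-xt})\,\nu(x)\,dx,\qquad \mathbb A_n=\sqrt n(\hat A_n-A^*).\tag{2.1}$$
For an extreme-value copula, $A^*=\ell$.

After the substitution $y=e^{-x}$, these are the objects of [Berghaus et al., 2013], with $\nu(x)$ proportional to $xe^{-x}h(e^{-x})$ for their weight function $h$. Their conditions on $h$ become
$$\sup_xe^x\nu(x)<\infty,\qquad\int_0^\infty e^{\lambda x}\nu(x)\,dx<\infty\quad\text{for some }\lambda>1.\tag{2.2}$$
Their standard choice $h(y)=-y^k/\log y$ gives $\nu_k(x)=(k+1)^2e^{-(k+1)x}$.

For $t\in(0,\infty)^d$ let $\hat\xi_i(t)=\min_j(-\log\hat U_{ij})/t_j$. Denote the ordered values by $\hat\xi_{(1)}\le\dots\le\hat\xi_{(n)}$, and let $J_{(i)}$ be the coordinate at which the minimum defining $\hat\xi_{(i)}$ is attained. Outside a finite union $\mathcal N_n$ of hyperplanes $\{t_j=ct_k\}$, the $\hat\xi_i$ are distinct and the $J_{(i)}$ are unique. Put
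$$\psi(x)=x\nu(x),\qquad \pi_i=\log\frac{(n-i+1)\vee n^{1-\gamma}}{(n-i)\vee n^{1-\gamma}}\ge0,\qquad\text{so that}\quad\sum_{i=1}^n\pi_i=\gamma\log n .$$

**Lemma 2.1.** *If $\nu$ is continuous and integrable, then $\hat A_n$ is locally Lipschitz on $(0,\infty)^d$ and continuously differentiable off $\mathcal N_n$, with*
$$t_j\,\partial_j\hat A_n(t)=\sum_{i=1}^n\pi_i\,\psi(\hat\xi_{(i)})\,1\{J_{(i)}=j\}.\tag{2.3}$$

*Proof.* We have $C_n(e^{-xt})=n^{-1}\#\{i:\hat\xi_i\ge x\}$. Hence $-\log\tilde C_n(e^{-xt})=\sum_i\pi_i1\{x>\hat\xi_{(i)}\}$ and $\hat A_n(t)=\sum_i\pi_i\int_{\hat\xi_{(i)}}^\infty\nu$. Each $\hat\xi_{(i)}$ is locally Lipschitz, and $t_j\partial_j\hat\xi_{(i)}=-\hat\xi_{(i)}1\{J_{(i)}=j\}$ off $\mathcal N_n$. □

Formula (2.3) has the form of a weighted cause-specific Nelson–Aalen estimator with $d$ competing risks. This reading guides the proof of the main theorem.

## 3. An expansion of the minimum distance estimator

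Let $H_j$ be the piecewise linear homeomorphism of $[0,1]$ through $(0,0)$, $(1,1)$ and the points $(U_{ij},\hat U_{ij})$. Let $Q_j=H_j^{-1}$, so that $C_n=G_n\circ Q$. On the exponential scale these maps become
$$\phi_j(y)=-\log H_j(e^{-y}),\qquad q_j=\phi_j^{-1}.$$
Define
$$\mathbb B_n(t)=-\int_0^\infty\alpha_n(e^{-xt})\,e^{\ell(xt)}\nu(x)\,dx,\qquad N_n(t)=\int_0^\infty\{\ell(q(xt))-\ell(xt)\}\,\nu(x)\,dx .$$
The first is a normalized sum of i.i.d. centered variables. The second depends on the data only through the marginal order statistics. Write $\Delta_\le=\{t\in[0,1]^d:\sum_jt_j\le1\}$.

**Theorem 3.1.** *Let $C\ge\Pi^\kappa$ and $\nu(x)\le Me^{-\kappa x}$ for some $\kappa\ge1$. There is a constant $c=c(d,\kappa,M,\gamma)$ such that, for all $n\ge2$ and with probability at least $1-cn^{-2}$,*
$$\sup_{t\in\Delta_\le}\big|\hat A_n(t)-A^*(t)-n^{-1/2}\mathbb B_n(t)-N_n(t)\big|\le c\Big\{\frac{(\log n)^4}n+n^{-\gamma}\Big\}.$$
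*The normalization of $\nu$ is not needed for this statement.*

**Remark 3.2.** Theorem 3.1 of [Berghaus et al., 2013] follows, now for every $\gamma>1/2$. Under its smoothness assumption, [Segers, 2012, Proposition 3.1] gives $\sqrt n\{C(Q(u))-C(u)\}=-\sum_j\partial_jC(u)\alpha_{nj}(u_j)+o_P(1)$ uniformly in $u$. By $C\ge\Pi$ and Lemma 5.1 below, $\sqrt n\,|\ell(q(xt))-\ell(xt)|\le O_P(1)e^x$ uniformly in $x$ and $t$. Thus (2.2) allows $N_n$ to be linearized under the integral sign.

Smoothness of $C$ therefore matters only for the explicit term $N_n$. If $\ell$ is Lipschitz and differentiable along the ray through $t$, the linear part of $\mathbb A_n(t)$ is
$$\mathbb L_n(t)=\mathbb B_n(t)+\sum_{j=1}^d\int_0^\infty\partial_j\ell(xt)\,e^{xt_j}\alpha_{nj}(e^{-xt_j})\,\nu(x)\,dx .$$
Its variance $\sigma^2(t)$ does not depend on $n$.

**Corollary 3.3.** *Let $C\ge\Pi$, $\nu(x)\le Me^{-x}$, $\gamma\ge1$, $s\in(0,1]$ and $t\in\Delta$. Suppose that $\ell$ is $M$-Lipschitz and that, for all $x>0$ and $z\in[0,\infty)^d$,*
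$$|\ell(z)-\ell(xt)-\nabla\ell(xt)\cdot(z-xt)|\le M(1+x^{-s})\|z-xt\|^{1+s}.\tag{3.1}$$
*Then $|\mathbb A_n(t)-\mathbb L_n(t)|\le cn^{-s/2}(\log n)^4$ with probability at least $1-cn^{-2}$, where $c=c(d,M,\gamma)$. If $\sigma(t)>0$, then*
$$\sup_{r\in\mathbb R}\big|\mathbb P\{\mathbb A_n(t)\le r\sigma(t)\}-\Phi(r)\big|=O\big(n^{-s/2}(\log n)^4\big),$$
*where $\Phi$ is the standard normal distribution function. For every extreme-value copula, the assumptions on $\ell$ hold with $s=1$ at Lebesgue-almost every $t\in\Delta$, with $M$ depending on $t$.*

For $s=1$ this is the classical Berry–Esseen order up to a logarithmic factor, which we have not tried to optimize. For $\kappa=1$ both results admit the weight $\nu_0$, which (2.2) excludes. A limit theorem for $\nu_0$ was obtained in [Bücher et al., 2011, Theorem 3.4] for $d=2$ and twice continuously differentiable $A$.

## 4. Weak convergence in Hölder and Lipschitz norms

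In this section $C$ is an extreme-value copula. The weight is continuously differentiable on $(0,\infty)$ and satisfies
$$\nu(x)+x|\nu'(x)|\le Me^{-\lambda x}\qquad\text{for some }\lambda>1.\tag{4.1}$$
All $\nu_k$ with $k>0$ qualify. At points where $\ell$ is differentiable,
$$\mathbb L_n(t)=\mathbb B_n(t)-\sum_{j=1}^d\partial_j\ell(t)\,\mathbb B_n(t_je_j).\tag{4.2}$$
Let $\mathbb A$ be the centered Gaussian process with the same covariance. It is the limit found in [Berghaus et al., 2013].

Let $O$ be a relatively open subset of $\Delta\cap(0,1)^d$. A *ball* will mean a closed $(d-1)$-dimensional ball $K\subset O$. For $s\in(0,1]$ let $\mathcal C^{0,s}(K)$ be the Banach space with norm
$$\sup_K|f|+\sup_{t\ne t'}\frac{|f(t)-f(t')|}{\|t-t'\|^s}.$$
For $s<1$, let $c^s(K)$ be the little Hölder space, consisting of the $f$ whose modulus of continuity is $o(r^s)$ as $r\to0$. Let $c^1(K)$ be the space of continuously differentiable functions. In both cases $c^s(K)$ is closed in $\mathcal C^{0,s}(K)$. The relevant condition is

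**(S$_s$)** $A$ is differentiable on $O$, and its first derivatives belong to $c^s(K)$ for every ball $K$.

In particular, (S$_1$) says that $A$ is twice continuously differentiable on $O$. The process $\mathbb A_n$ takes finitely many values, so it is Borel measurable in all these spaces.

**Theorem 4.1.** *Let $C$ be an extreme-value copula, let $\nu$ satisfy (4.1), and let $\gamma>1/2$ and $s\in(0,1]$.*

*(a) If (S$_s$) holds, then $\mathbb A_n\rightsquigarrow\mathbb A$ in $\mathcal C^{0,s}(K)$ for every ball $K$. The limit is tight and has paths in $c^s(K)$.*

*(b) Suppose that $\nu>0$ and that $P(U_j=U_k)<1$ for all $j\ne k$. If $\mathbb A_n$ is asymptotically tight in $\mathcal C^{0,s}(K)$ for every ball $K$, then (S$_s$) holds.*

For $s=1$, part (a) is a uniform central limit theorem for the gradient of $\hat A_n$. It holds at rate $\sqrt n$ and involves no bandwidth.

For $d=2$, identify $w\in[0,1]$ with $(1-w,w)$. The spectral measure $\mu$ is defined by $A(w)=\int_{[0,1]}\max\{(1-w)v,w(1-v)\}\,\mu(dv)$. It satisfies $\mu[0,w]=1+A'(w+)$, which suggests the estimator $\hat\mu_n(w)=1+\hat A_n'(w+)$.

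**Corollary 4.2.** *Let $d=2$, let $O\subset(0,1)$ be open, and let $C$, $\nu$ and $\gamma$ be as in Theorem 4.1. If $\mu$ has a continuous density on $O$, then*
$$\sqrt n\{\hat\mu_n-\mu[0,\cdot\,]\}\rightsquigarrow\mathbb A'\qquad\text{in }\ell^\infty([a,b])\text{ for every }[a,b]\subset O .$$
*If $\nu>0$ and $C$ is not the comonotone copula, a continuous density on $O$ is also necessary for convergence to a tight limit on all these intervals.*

*Proof.* The density condition is (S$_1$). The supremum of a right derivative on $[a,b]$ is bounded by the Lipschitz norm on a slightly larger interval. So the first claim follows from Theorem 4.1(a) by continuous mapping.

Conversely, $\mathbb A_n$ is the integral of its right derivative plus its value at a point where $A$ is differentiable. That value is $O_P(1)$ by (5.18). Hence $\mathbb A_n$ is asymptotically tight in the Lipschitz norm, and Theorem 4.1(b) applies. □

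**Remark 4.3.** a) Every threshold in the scale occurs. Let $d=2$ and $\nu=\nu_k$ with $k>0$. If $\mu$ has a density proportional to $|w-w_0|^{a-1}$ near $w_0\in(0,1)$, with $0<a<1$, then convergence near $w_0$ holds exactly for $s<a$. If the density is bounded and has a jump at $w_0$, it holds exactly for $s<1$.

b) The restriction to the interior cannot be removed for $s>1/2$. For the bivariate independence copula and $\nu_k$, the variance of $\mathbb A(w)$ is of exact order $w(1-w)$ [Bücher et al., 2011, Section 3.3]. The limit is therefore not $s$-Hölder at the endpoints.

## 5. Proofs

We write $L=\log n$ and may assume that $n$ is large. The symbol $\lesssim$ hides a constant. In Sections 5.1–5.3 it depends only on $d,\kappa,M,\gamma$; afterwards it may also depend on $C$, $K$, $\nu$ and $s$. In expressions $Pf$ with a random function $f$, the sample is held fixed.

A sequence of random functions on a compact set is called *regular* if its supremum norm is $O_P(1)$ and it is asymptotically uniformly equicontinuous in probability. Such a sequence is asymptotically tight in the supremum norm, with continuous limit points [van der Vaart and Wellner, 1996, Section 1.5].

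### 5.1. The marginal transformations

We use the relative deviation inequality of Vapnik and Chervonenkis, see [Boucheron et al., 2005, Theorem 5.1]. If a class of sets picks out at most $m$ subsets from any $2n$ points, then with probability at least $1-n^{-2}$ all its members satisfy
$$|P_nB-PB|\lesssim\sqrt{PB\,\Lambda/n}+\Lambda/n,\qquad\Lambda=\log(8mn^2).\tag{5.1}$$
Let $\Omega_n$ be the event that there are no ties, that $n^{-3}\le U_{ij}<1$ for all $i,j$, and that (5.1) holds for all rectangles, for which $\Lambda\lesssim L$. Its probability is at least $1-(d+1)n^{-2}$.

Put $v(u)=u\wedge(1-u)$ and note that $|H_j-G_{nj}|\le1/n$. On $\Omega_n$, both $D=G_{nj}-\mathrm{id}$ and $D=H_j-\mathrm{id}$ satisfy
$$|D(u)-D(u')|\lesssim\sqrt{|u-u'|L/n}+L/n .\tag{5.2}$$
We have $D(0)=D(1)=0$ and $Q_j(u)-u=-(H_j-\mathrm{id})(Q_j(u))$. Using $v(Q_j(u))\le v(u)+|Q_j(u)-u|$, we obtain
$$|G_{nj}(u)-u|+|H_j(u)-u|+|Q_j(u)-u|\lesssim\sqrt{v(u)L/n}+L/n .\tag{5.3}$$

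Choose $\tau=2^{-m_n}\in[c_1L/n,2c_1L/n)$, with $m_n$ an integer and $c_1$ so large that on $\Omega_n$:

- the left side of (5.3) is at most $v(u)/4$ on $W=[\tau,1-\tau]$;
- $|P_nB-PB|\le PB/2$ for all rectangles with $PB\ge2^{-d\kappa}\tau$.

Then $H_j(u)\wedge Q_j(u)\ge u/2$ for $u\ge\tau$. Therefore
$$|\phi_j(y)-y|+|q_j(y)-y|\lesssim\sqrt{(y\wedge1)e^yL/n}+e^yL/n,\qquad0\le y\le\log(1/\tau).\tag{5.4}$$
Moreover $Q_j(u)\ge u\min_iU_{ij}$, so $0\le q_j(y)\le y+3L$ for all $y$ on $\Omega_n$.

**Lemma 5.1.** *We have $\sup_uu/Q_j(u)=O_P(1)$ and, for $\beta\in(0,1/2)$,*
$$\sup_{y>0}\frac{|\phi_j(y)-y|+|q_j(y)-y|}{y^\beta e^{(1-\beta)y}}=O_P(n^{-1/2}).$$
*The processes $\sqrt n(\phi_j-\mathrm{id})$ and $\sqrt n(q_j-\mathrm{id})$ are regular on compact intervals, and $\sup|Q_j-\mathrm{id}|=O_P(n^{-1/2})$.*

*Proof.* The ratios $H_j(u)/u$ and $\{1-H_j(u)\}/(1-u)$ are monotone between consecutive knots. Write the uniform order statistics as ratios of partial sums of exponential variables. The strong law then shows that both ratios and their reciprocals are $O_P(1)$, uniformly in $u$.

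By the Chibisov–O'Reilly theorem [Shorack and Wellner, 1986], $\sup|\alpha_{nj}|/v^\beta=O_P(1)$. Hence $|H_j-\mathrm{id}|\le O_P(n^{-1/2})v^\beta$ at the knots, and everywhere by concavity of $v^\beta$. The ratio bounds transfer this to $Q_j$, and taking logarithms gives the display. Regularity follows from Donsker's theorem and the identity $Q_j-\mathrm{id}=-(H_j-\mathrm{id})\circ Q_j$. □

### 5.2. Proof of Theorem 3.1

We work on $\Omega_n$. The case $t=0$ is trivial, so fix $t\in\Delta_\le\setminus\{0\}$; all bounds below are uniform in $t$. Put
$$S(x)=C(e^{-xt}),\quad S_n(x)=G_n(e^{-xt}),\quad S^\circ(x)=C(Q(e^{-xt})),\quad\hat S(x)=G_n(Q(e^{-xt})),$$
and $\tilde S=\hat S\vee n^{-\gamma}$. The quantity to be bounded is
$$R_n(t)=\int_0^\infty\Big\{-\log\frac{\tilde S}{S^\circ}+\frac{S_n-S}{S}\Big\}\nu\,dx .$$
Let $x_n=\kappa^{-1}\log(1/\tau)\le L$. On $[0,x_n]$ we have
$$S\ge e^{-\kappa x},\qquad S^\circ\ge2^{-d\kappa}e^{-\kappa x},\qquad|\hat S-S^\circ|\le S^\circ/2,\qquad|\hat S-S^\circ|\lesssim\sqrt{S^\circ L/n}.\tag{5.5}$$
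In particular $\nu\lesssim S\wedge S^\circ$ there.

*Step 1: tail and truncation.* Since $|\log\tilde S|+|\log S^\circ|\lesssim L+x$, the logarithm contributes $O(L\tau)$ on $(x_n,\infty)$.

By (5.1), $S_n\lesssim S+L/n$. With $a=\sum_jt_j$ we have $S\ge e^{-\kappa ax}$. So the second term contributes on $(x_n,\infty)$ at most a multiple of
$$\tau+\frac Ln\int_0^\infty1\{S_n(x)>0\}\,e^{-\kappa(1-a)x}\,dx .$$
The integral is at most $2$ if $a\le1/2$. If $a>1/2$, then $S_n(x)=0$ for $x>6dL$. The whole tail is thus $O(L^2/n)$.

On $[0,x_n]$, (5.5) gives $0\le\log(\tilde S/\hat S)\le\log_+(cn^{-\gamma}e^{\kappa x})$. The integral of this against $\nu$ is $O(n^{-\gamma})$.

*Step 2: the logarithm.* By (5.5), on $[0,x_n]$,
$$\Big|\log\frac{\hat S}{S^\circ}-\frac{\hat S-S^\circ}{S}\Big|\,\nu\lesssim\frac{L\nu}{nS^\circ}+\sqrt{\frac Ln}\,\frac{|S^\circ-S|\,\nu}{S\sqrt{S^\circ}}\lesssim\frac Ln+\sqrt{\frac Ln}\,\frac{|S^\circ-S|}{\sqrt{S\vee S^\circ}} .\tag{5.6}$$

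Let $g(u)=\log(-\log u)$, so that $|g'|\lesssim1/v$ and $|g''|\lesssim1/v^2$. The map
$$\Xi_t(\zeta)=x_n\wedge\min_je^{\zeta_j}/t_j,\qquad\zeta\in\mathbb R^d,$$
is $x_n$-Lipschitz. Put $\xi=\Xi_t(g(U))$ and $\xi^\circ=\Xi_t(g(H(U)))$. For $x\le x_n$ we have $S(x)=P(\xi\ge x)$ and $S^\circ(x)=P(\xi^\circ\ge x)$.

By (5.3), $|g\circ H_j-g|\lesssim\sqrt{L/(nv)}$ on $W$. Consequently
$$P(\xi-\xi^\circ)^2\lesssim L^2\Big(\tau+\frac Ln\int_W\frac{du}{v(u)}\Big)\lesssim\frac{L^4}n .$$
Since $S$ is continuous, $S(\xi)$ is the maximum of a uniform variable and $S(x_n)$. Hence $P\{1/S(\xi)\}\lesssim L$, and likewise $P\{1/S^\circ(\xi^\circ)\}\lesssim L$.

Now $|S^\circ-S|(x)\le P(\xi\wedge\xi^\circ<x\le\xi\vee\xi^\circ)$. On that event, $(S\vee S^\circ)(x)\ge S(\xi)\wedge S^\circ(\xi^\circ)$. Fubini's theorem and the Cauchy–Schwarz inequality give
$$\int_0^{x_n}\frac{|S^\circ-S|}{\sqrt{S\vee S^\circ}}\,dx\le P\Big[|\xi-\xi^\circ|\big\{S(\xi)^{-1/2}+S^\circ(\xi^\circ)^{-1/2}\big\}\Big]\lesssim\frac{L^{5/2}}{\sqrt n}.$$
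So (5.6) integrates to $O(L^3/n)$.

Define $\Theta_t(\zeta)=\int_0^{\Xi_t(\zeta)}(\nu/S)\,dx$. This function is bounded by $ML$ and is $ML$-Lipschitz. We have shown that
$$R_n(t)=-(P_n-P)\big[\Theta_t(g(H(U)))-\Theta_t(g(U))\big]+O(L^3/n+n^{-\gamma}).\tag{5.7}$$

*Step 3: chaining.* The complement of $W^d$ has mass $O(\tau)$ under both $P$ and $P_n$. So we may insert the factor $1\{U\in W^d\}$ in (5.7), at a cost of $O(L^2/n)$.

For $U\in W^d$, all $-\log U_j$ and $-\log H_j(U_j)$ exceed $\tau/2$. Also $S\ge\tau$ on $[0,x_n]$, and $C$ is Lipschitz. The bracket in (5.7) is therefore Lipschitz in $t$ with a constant polynomial in $n$. It suffices to treat $t$ in a deterministic net of polynomial size.

Split $W$ into the blocks $[2^{-b-1},2^{-b}]$, $1\le b<m_n$, and their mirror images about $1/2$. Let $\rho_j=g\circ G_{nj}-g$, that is, $\rho_j(u)=\int_0^{D(u)}g'(u+r)\,dr$ with $D=G_{nj}-\mathrm{id}$. If $u,u'$ lie in one block and $|u-u'|\le\delta$ with $\tau\le\delta\le v(u)$, then (5.2) and (5.3) give
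$$|\rho_j(u)-\rho_j(u')|\lesssim\frac{|D(u)-D(u')|}{v(u)}+\frac{\delta\,|D(u')|}{v(u)^2}\lesssim\frac{\sqrt{\delta L/n}}{v(u)}.\tag{5.8}$$

At level $m=0,\dots,m_n$, divide each block $B$ into cells of length $(2^{-m}|B|)\vee\tau$. Let $\rho_j^m$ be constant on each cell and equal to $\rho_j$ at its left endpoint. Put $\rho_j^{-1}=0$. A block is refined at level $m$ only if $|B|\ge2^m\tau$. So (5.8), and (5.3) for $m=0$, yield
$$|\rho_j^m-\rho_j^{m-1}|\lesssim\sqrt{\frac{2^{-m}L}{nv}}\;1\{v\ge2^m\tau\}.$$
The increments
$$f=\big[\Theta_t((g+\rho^m)(U))-\Theta_t((g+\rho^{m-1})(U))\big]1\{U\in W^d\}$$
therefore satisfy $\sup|f|\lesssim2^{-m}L$ and $Pf^2\lesssim2^{-m}L^4/n$.

The pair $(\rho^{m-1},\rho^m)$ is determined by $O(2^mL)$ numbers in $\{0,1/n,\dots,1\}$. Thus the increments that can arise on $\Omega_n$, with $t$ in the net, form a deterministic family of log-cardinality $O(2^mL^2)$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-3}$ all its members satisfy
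$$|(P_n-P)f|\lesssim\sqrt{\frac{2^{-m}L^4}n\cdot\frac{2^mL^2}n}+2^{-m}L\cdot\frac{2^mL^2}n\lesssim\frac{L^3}n .$$
Summing over the $O(L)$ levels gives $O(L^4/n)$.

Finally, (5.8) with $\delta=\tau$ shows that $|g\circ H_j-g-\rho_j^{m_n}|\lesssim\tau/v$ on $W$. Each block has marginal $P_n$-mass $O(|B|)$. The last approximation therefore costs $O(L\cdot\tau L)=O(L^3/n)$. □

### 5.3. Proof of Corollary 3.3

We first linearize the margins. For $t=ae_j$ with $a\in[0,1]$ we have $|C_n(e^{-xt})-e^{-ax}|\le1/n$. With truncation exponent $1$, the quantity $|\log\tilde C_n(e^{-xt})+ax|$ is thus $O(e^x/n)$ for $x\le\log(n/2)$, and it is always at most $L+x$. So $|\hat A_n(t)-A^*(t)|\lesssim L/n$ for every weight of order $e^{-x}$.

Let $w$ be measurable with $|w(x)|\lesssim e^{-x}$. Applying Theorem 3.1 to its positive and negative parts gives, with probability $1-O(n^{-2})$,
$$\sup_{a\in[0,1]}\Big|\int_0^\infty\big\{q_j(ax)-ax-n^{-1/2}e^{ax}\alpha_{nj}(e^{-ax})\big\}w(x)\,dx\Big|\lesssim\frac{L^4}n .$$
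Take $w(x)=\partial_j\ell(xt)\nu(x)$ and use Theorem 3.1 once more. For any $\gamma>1/2$ we get, with probability $1-O(n^{-2})$,
$$\mathbb A_n(t)=\mathbb L_n(t)+\sqrt nE_n(t)+O(L^4n^{-1/2}+n^{1/2-\gamma}),\tag{5.9}$$
where
$$E_n(t)=\int_0^\infty\big\{\ell(q(xt))-\ell(xt)-\nabla\ell(xt)\cdot(q(xt)-xt)\big\}\nu(x)\,dx .$$
For an extreme-value copula, $\nabla\ell$ is constant on rays and we can take $w=\nu$. Then (5.9) holds uniformly over all points of differentiability.

For $1/n\le x\le x_n$, (5.4) gives $\|q(xt)-xt\|\lesssim L\sqrt{(x\wedge1)e^x/n}$. By (3.1), this range contributes $O(L^3n^{-(1+s)/2})$ to $E_n(t)$. The distance $\|q(xt)-xt\|$ is $O(L/n)$ for $x<1/n$ and at most $x+3L$ for $x>x_n$. As $\ell$ is Lipschitz, these two ranges contribute $O(L^2/n)$. This proves the first claim.

We have $\mathbb L_n(t)=\sqrt n(P_n-P)\varphi_t$, where
$$|\varphi_t|\lesssim\min_j\frac{Y_j}{t_j}+\sum_j\Big(\frac{Y_j}{t_j}\wedge\frac1{1-t_j}\Big)\lesssim1+\sum_jY_j .$$
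The Berry–Esseen theorem and the Lipschitz continuity of $\Phi$ now give the second claim.

By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every point [Evans and Gariepy, 1992, Section 6.4]. For an extreme-value copula these points form a cone, so they include almost every $t\in\Delta$. At such a point, (3.1) holds with $s=x=1$ for $z$ near $t$. It extends to all $z$ by Lipschitz continuity and to all $x$ by homogeneity. □

### 5.4. The gradient process

From now on $C$ is an extreme-value copula and (4.1) holds. Fix $\lambda'\in(1,\lambda)$ and $\beta\in(0,1/2)$ with $2(1-\beta)<\lambda$. Put $a_n=L/(2\lambda')$.

Let $K$ be a ball, and let $K'$ be a compact convex neighbourhood of $K$ in $\mathbb R^d$ inside the cone generated by $O$. Throughout this subsection we assume that
$$\nabla\ell\text{ exists on }K'\text{ and has a modulus of continuity }\omega(r)\lesssim r^s\text{ there.}\tag{5.10}$$
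By homogeneity, (S$_s$) implies (5.10), with $\omega(r)=o(r^s)$ if $s<1$.

Fix $j$. For an interval $I$ and a Borel curve $\vartheta:I\to\mathbb R^d$ with $\vartheta_j(y)=y$, let
$$B(I,\vartheta)=\{Y_j\in I,\ Y_k>\vartheta_k(Y_j)\text{ for all }k\ne j\}.$$
If $\vartheta$ takes values in the open cone generated by the interior of $K'$, then
$$PB(I,\vartheta)=\int_Ip_j(\vartheta(y))\,dy,\qquad p_j=e^{-\ell}\partial_j\ell .\tag{5.11}$$
To see this, differentiate $P(Y>z)=e^{-\ell(z)}$ in $z_j$. This identifies the conditional survival function given $Y_j=z_j$ as $e^{z_j}p_j(z)$, for almost every $z_j$ and all rational values of the other coordinates in the cone. Monotonicity in those coordinates and continuity of $p_j$ extend the identity to all values.

For $t\in K$ consider the ray and its random perturbation,
$$z(y)=yt/t_j,\qquad\theta(y)=q\big(\phi_j(y)\,t/t_j\big).$$
Define
$$F_{nj}(x,t)=P_nB\big((0,q_j(xt_j)],\theta\big),\qquad F_j(x,t)=PB\big((0,xt_j],z\big)=\frac{t_j\partial_j\ell(t)}{\ell(t)}\big(1-e^{-x\ell(t)}\big).$$
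For $t\notin\mathcal N_n$, $nF_{nj}(x,t)$ counts the $i$ with $\hat\xi_{(i)}\le x$ and $J_{(i)}=j$.

Euler's identity gives $\sum_jF_j(\infty,t)=1$. So for each $t\in K$, the minimum of the $Y_k/t_k$ is almost surely attained at a single index. The sets $B((0,xt_j],z)$ therefore depend continuously on $(x,t)$ in $L^2(P)$, and they form a Vapnik–Chervonenkis class. Hence
$$\mathbb E_{nj}(x,t)=\sqrt n(P_n-P)B\big((0,xt_j],z\big)$$
is uniformly $O_P(1)$ and regular on compact sets.

Finally, put $y_n=n^{-1/2}/L$ and
$$F_j^\circ(x,t)=PB\big((y_n,q_j(xt_j)],\theta\big).$$

**Lemma 5.2.** *Assume (5.10) and let $T_n=[0,a_n]\times K$.*

*(a) Uniformly on $T_n$, $F_{nj}=F_j^\circ+n^{-1/2}\mathbb E_{nj}+o_P(n^{-s/2})$. With probability tending to one, $F_j^\circ$ is continuous on $T_n$.*

*(b) $\sup_{T_n}|F_j^\circ-F_j|=O_P(n^{-s/2})$. This improves to $o_P(n^{-s/2})$ if $s<1$ and $\omega(r)=o(r^s)$.*

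*(c) Under (S$_1$), $\sqrt n(F_j^\circ-F_j)$ is regular on $[1/b,b]\times K$ for every $b>1$.*

*Proof.* We work on $\Omega_n$ and consider $y\in I_t=(y_n,q_j(a_nt_j)]$. With $\zeta_k=\phi_j(y)t_k/t_j$,
$$\theta_k(y)-z_k(y)=\{q_k(\zeta_k)-\zeta_k\}+\frac{t_k}{t_j}\{\phi_j(y)-y\}.\tag{5.12}$$
The ratios $t_k/t_j$ are bounded above and below on $K$. By (5.4), uniformly in $t\in K$ and $y\in I_t$,
$$y\le\|z\|\le a_n+o(1),\qquad\|\theta-z\|\lesssim\sqrt{e^{\|z\|}L/n},\qquad\|\theta-z\|=o(1\wedge y).$$
Thus (5.11) applies to $\theta$. It shows that $F_j^\circ$ is continuous.

For points $z',z''$ within $o(1\wedge y)$ of $z=z(y)$, homogeneity and $\ell(z)\ge\|z\|$ give
$$|p_j(z')-p_j(z'')|\lesssim e^{-\|z\|}\big\{\|z'-z''\|+\omega(\|z'-z''\|/y)\big\}.\tag{5.13}$$
Suppose that two curves $\vartheta,\vartheta'$ stay within $o(1\wedge y)$ of $z$ and that $\|\vartheta-\vartheta'\|\lesssim\varepsilon e^{\|z\|/2}$ with $\varepsilon\le1$. Apply (5.11) and (5.13) to $\vartheta\wedge\vartheta'$ and $\vartheta\vee\vartheta'$. For intervals $I\subset I_t$ this gives
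$$P\{B(I,\vartheta)\triangle B(I,\vartheta')\}\lesssim\varepsilon^s\int_{y_n}^\infty(1+y^{-s})e^{-y/2}\,dy\lesssim(\varepsilon L)^s.\tag{5.14}$$

(a) Let $\delta=L^{-4}$. Write $\phi_k(y)-y=-\log\{1+D(u)/u\}$ with $u=e^{-y}$ and $D=H_k-\mathrm{id}$. By (5.2) and (5.3), on an interval of length $O(\delta)$ around a point $y\le L/2$, this function oscillates by at most a multiple of $\sqrt{\delta e^yL/n}$.

The same bound holds for $q_k-\mathrm{id}=-(\phi_k-\mathrm{id})\circ q_k$, because $\phi_k-\mathrm{id}$ and $q_k-\mathrm{id}$ are $o(\delta)$ on this range. By (5.12), the oscillation of $\theta-z$ on subintervals of $I_t$ of length $\delta$ is then $O(\sqrt{\delta e^{\|z\|}L/n})$.

Divide $(0,L]$ into $O(L^5)$ cells of length at most $\delta$. On each cell, let $\theta_k^+-z_k$ and $\theta_k^--z_k$ be the supremum and the infimum of $\theta_k-z_k$ over the part of the cell in $I_t$. Then
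$$\theta^-\le\theta\le\theta^+,\qquad\|\theta^+-\theta^-\|\lesssim L^{-3/2}n^{-1/2}e^{\|z\|/2}=o(1\wedge y).$$

Let $I=(y_n,q_j(xt_j)]$, $B^\pm=B(I,\theta^\pm)$ and $B_0=B((0,xt_j],z)$. Then $B^+\subset B(I,\theta)\subset B^-$. By (5.14),
$$P(B^-\setminus B^+)\lesssim(nL)^{-s/2},\qquad P(B^\pm\triangle B_0)\lesssim y_n+\sup|Q_j-\mathrm{id}|+(L^3/n)^{s/2}\lesssim(L^3/n)^{s/2}.$$

The sets $B^\pm\setminus B_0$ and $B_0\setminus B^\pm$ are fixed Boolean combinations of $O(L^5)$ half-spaces. They belong to a deterministic class for which (5.1) holds with $\Lambda\lesssim L^6$. Therefore $(P_n-P)B^\pm=(P_n-P)B_0+o_P(n^{-1/2})$, uniformly on $T_n$. The inclusions now give
$$P_nB(I,\theta)=PB(I,\theta)+(P_n-P)B_0+o_P(n^{-s/2}).$$
Since $P_n(Y_j\le y_n)=o_P(n^{-1/2})$, part (a) follows.

(b) We have $|PB(I,z)-F_j|\le y_n+\sup|Q_j-\mathrm{id}|=O_P(n^{-1/2})$. Lemma 5.1 and (5.12) give $\|\theta-z\|\le O_P(n^{-1/2})y^\beta e^{(1-\beta)\|z\|}$. So by (5.13),
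$$|p_j(\theta)-p_j(z)|\le\big\{O_P(n^{-1/2})y^\beta+O_P(n^{-s/2})y^{-(1-\beta)s}\big\}e^{-\beta y}.\tag{5.15}$$
Integration proves the first assertion. If $\omega(r)=o(r^s)$, the second $O_P$ becomes $o_P$, because $\|\theta-z\|/y\to0$ uniformly.

(c) By (5.11), uniformly on $[1/b,b]\times K$,
$$\sqrt n(F_j^\circ-F_j)=\sqrt n\int_I\{p_j(\theta)-p_j(z)\}\,dy+p_j(xt)\sqrt n\{q_j(xt_j)-xt_j\}+o_P(1).$$
The second term is regular by Lemma 5.1. By (5.15), the range $y\le\eta$ contributes at most $O_P(1)\eta^\beta$ to the first term, with a factor $O_P(1)$ that does not depend on $\eta$.

For small fixed $\eta>0$, continuity of $\nabla p_j$ shows that the rest of the first term equals
$$\int_\eta^{xt_j}\nabla p_j(z)\cdot\sqrt n(\theta-z)\,dy+o_P(1).$$
This is regular by (5.12) and Lemma 5.1. Letting $\eta\to0$ completes the proof. □

Let $\mathbb C_n=\sqrt n(C_n-C)$ and $\chi_t(x)=\psi(x)e^{x\ell(t)}$. By (4.1),
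$$\chi_t(x)+|\chi_t'(x)|\lesssim(1+x)e^{-(\lambda-1)x}.\tag{5.16}$$

**Lemma 5.3.** *Assume (5.10). Uniformly in $t\in K\setminus\mathcal N_n$,*
$$t_j\partial_j(\hat A_n-\ell)(t)=-\int_0^{a_n}(F_{nj}-F_j)(x,t)\,\chi_t'(x)\,dx+n^{-1/2}\mathbb V_{nj}(t)+o_P(n^{-s/2}),$$
*where $\mathbb V_{nj}(t)=-t_j\partial_j\ell(t)\int_0^\infty\chi_t(x)\,\mathbb C_n(e^{-xt})\,dx$ is regular on $K$.*

*Proof.* The process $\mathbb C_n=\alpha_n\circ Q+\sqrt n(C\circ Q-C)$ is uniformly $O_P(1)$. By the mean value theorem and Lemma 5.1, $(x,t)\mapsto\mathbb C_n(e^{-xt})$ is regular on every $[1/b,b]\times K$. With (5.16), this shows that $\mathbb V_{nj}$ is regular.

Let $S(x)=e^{-x\ell(t)}$ and $\hat S(x)=C_n(e^{-xt})$. The choice of $a_n$ ensures that
$$L\sup_{x\ge a_n}\psi(x)+L\int_{a_n}^\infty\psi\,dx=o(n^{-1/2}),\qquad S(a_n)\ge n^{-1/(2\lambda')},\qquad\sup_{T_n}|\hat S/S-1|=o_P(1).\tag{5.17}$$
Since $\sum_i\pi_i=\gamma L$, the terms of (2.3) with $\hat\xi_{(i)}>a_n$ contribute $o(n^{-1/2})$. For the other terms, $n\hat S(\hat\xi_{(i)})\,\pi_i=1+o_P(n^{-1/2}/L)$ uniformly.

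Also $t_j\partial_j\ell(t)=\int_0^\infty(\psi/S)\,dF_j$. Here and below, Stieltjes integrals are taken in $x$. Therefore
$$t_j\partial_j(\hat A_n-\ell)(t)=\int_0^{a_n}\chi_t\,d(F_{nj}-F_j)-n^{-1/2}\int_0^{a_n}\frac{\psi\,\mathbb C_n(e^{-xt})}{S\hat S}\,dF_{nj}+o_P(n^{-1/2}).$$

Integrate the first term by parts. The boundary term is $o_P(n^{-s/2})$ by (5.16) and Lemma 5.2.

In the second integral, the range $x<1/b$ contributes $O_P(1)/b$. The measure $dF_{nj}$ gives $[m,m+1)$ a mass of at most $\hat S(m)$. So the range $x>b$ contributes at most
$$O_P(1)\sum_{m\ge\lfloor b\rfloor}(m+1)e^{-(\lambda-1)m}.$$
On $[1/b,b]$ we may replace $\hat S$ by $S$. The integrand is then regular, and $F_{nj}-F_j\to0$ uniformly in probability. Approximating the integrand by step functions in $x$ shows that $dF_{nj}$ may be replaced by $dF_j=t_j\partial_j\ell(t)S\,dx$, with a uniform error $o_P(1)$. Letting $b\to\infty$ proves the lemma. □

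### 5.5. Proof of Theorem 4.1(a)

*Step 1: the term $E_n$.* Let $r\in[0,1)$, and let $T\subset\Delta\cap(0,1)^d$ be a set of points of differentiability of $\ell$. Suppose that
$$|\ell(t+e)-\ell(t)-\nabla\ell(t)\cdot e|\le\|e\|^{1+r}\eta(\|e\|)\qquad(t\in T,\ t+e\ge0),$$
where $\eta$ is bounded and nondecreasing with $\eta(0+)=0$.

By Lemma 5.1, $\|q(xt)-xt\|\le\Gamma_nn^{-1/2}x^\beta e^{(1-\beta)x}$ with $\Gamma_n=O_P(1)$. Homogeneity gives
$$n^{(1+r)/2}\sup_T|E_n|\le\Gamma_n^{1+r}\int_0^\infty x^{\beta(1+r)-r}e^{2(1-\beta)x}\,\eta\big(\Gamma_nn^{-1/2}x^{\beta-1}e^{(1-\beta)x}\big)\,\nu(x)\,dx .$$
The right side is $o_P(1)$ by dominated convergence, since $2(1-\beta)<\lambda$.

Take $r=0$ and let $T$ be a single point. Then (5.9) shows, for every extreme-value copula, that
$$\mathbb A_n(t)=\mathbb L_n(t)+o_P(1)\quad\text{at each interior point of differentiability of }\ell.\tag{5.18}$$
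Under (S$_s$), this identifies the finite-dimensional limits on $K$.

*Step 2: the case $s=1$.* Lemmas 5.2 and 5.3 give, uniformly on $K\setminus\mathcal N_n$,
$$t_j\partial_j\mathbb A_n(t)=-\int_0^{a_n}\big\{\sqrt n(F_j^\circ-F_j)+\mathbb E_{nj}\big\}(x,t)\,\chi_t'(x)\,dx+\mathbb V_{nj}(t)+o_P(1).\tag{5.19}$$
The expression in braces is uniformly $O_P(1)$ and regular on each $[1/b,b]\times K$. By (5.16), the right side of (5.19) is regular.

The gradient of $\mathbb A_n$ along $\Delta$ is therefore asymptotically tight in $L^\infty(K)^{d-1}$, with continuous limit points. Together with (5.18), this also makes $\mathbb A_n$ asymptotically tight in the supremum norm.

The map $f\mapsto(f,\nabla f)$ identifies $\mathcal C^{0,1}(K)$ with a closed subspace of $L^\infty(K)^d$. By Prohorov's theorem and the portmanteau theorem, every subsequence has a further subsequence that converges in $\mathcal C^{0,1}(K)$ to a tight element of $c^1(K)$. Its law is determined by (5.18).

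*Step 3: the case $s<1$.* We may assume $\gamma=1$. Indeed, by (5.17), with probability tending to one the truncation affects only the range $x>a_n$. By (2.1), (2.3) and (5.17), changing $\gamma$ thus changes $\hat A_n$ by $o_P(n^{-1/2})$ in the Lipschitz norm on $K$.

Write
$$f_t=\int_0^{\min_kY_k/t_k}e^{x\ell(t)}\nu(x)\,dx,\qquad f_{j,t}=\int_0^{Y_j/t_j}e^{xt_j}\nu(x)\,dx .\tag{5.20}$$
Then $\mathbb B_n(t)=-\sqrt n(P_n-P)f_t$ and $\mathbb B_n(t_je_j)=-\sqrt n(P_n-P)f_{j,t}$. By (4.1), the functions in (5.20) are bounded and Lipschitz in $t\in K$, with constants that do not depend on $Y$.

By Hoeffding's inequality, the increments of both processes have $p$th moments $O(\|t-t'\|^p)$ for every $p$, uniformly in $n$. Kolmogorov's continuity criterion shows that the processes are bounded in probability in $\mathcal C^{0,s'}(K)$ for $s<s'<1$. This space embeds compactly into $c^s(K)$, and multiplication by $\partial_j\ell$ is continuous on $c^s(K)$. By (4.2), $\mathbb L_n\rightsquigarrow\mathbb A$ in $c^s(K)$.

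It remains to show that $\mathbb A_n-\mathbb L_n\to0$ in $\mathcal C^{0,s}(K)$. Step 1 with $r=s$ and $T=K$, together with (5.9), gives
$$\sup_K|\mathbb A_n-\mathbb L_n|=o_P(n^{-s/2}).$$
This controls all Hölder quotients with $\|t-t'\|\ge n^{-1/2}$.

Lemmas 5.2 and 5.3 show that the Lipschitz constant of $\mathbb A_n$ on $K$ is $o_P(n^{(1-s)/2})$. So the Hölder quotients of $\mathbb A_n$ with $\|t-t'\|<n^{-1/2}$ are uniformly $o_P(1)$. The same is true for $\mathbb L_n$, by tightness in $c^s(K)$. □

### 5.6. Proof of Theorem 4.1(b)

We will recover $\nabla\ell$ from the limit process. For this, the marginal terms in (4.2) must not cancel. Let $\mathcal H$ be $L^2(P)$ modulo constants, with the standard deviation as norm.

**Lemma 5.4.** *Under the assumptions of Theorem 4.1(b), the functions $f_{1,t},\dots,f_{d,t}$ are linearly independent in $\mathcal H$ for every $t\in O$.*

*Proof.* Suppose that $\sum_{j\in I}c_jf_{j,t}$ is almost surely constant, where $I\ne\emptyset$ and all $c_j\ne0$. Then it is constant on the support $\mathcal S\subset(0,\infty)^I$ of $(Y_j)_{j\in I}$. Each $f_{j,t}$ is a strictly increasing function of $Y_j$. We therefore reach a contradiction once we find two points of $\mathcal S$ that differ in exactly one coordinate. This is trivial if $|I|=1$, so let $|I|\ge2$.

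For independent copies $Y^{(k)}$ and finitely many $r_k>0$ with $\sum_k1/r_k=1$, the vector $\min_kr_kY^{(k)}$ has the law of $Y$. Hence
$$\min_kr_ky^{(k)}\in\mathcal S\qquad\text{whenever }y^{(k)}\in\mathcal S\text{ and }\textstyle\sum_k1/r_k\le1 .\tag{5.21}$$
The case of a strict inequality reduces to equality by adding copies of $y^{(1)}$ with large factors.

Fix $w\in\mathcal S$. Write $k\preceq j$ if $y_k/w_k\ge y_j/w_j$ for all $y\in\mathcal S$. This relation is transitive. It is also antisymmetric: a constant ratio $Y_k/Y_j$ must equal one, which is excluded for $k\ne j$.

Let $j$ be a minimal element. For each $k\ne j$ there is $y^{(k)}\in\mathcal S$ with $y_k^{(k)}/w_k<y_j^{(k)}/w_j$. The vector
$$y=\min_{k\ne j}\,(w_j/y_j^{(k)})\,y^{(k)}$$
has $y_j=w_j$ and $y_k<w_k$ for $k\ne j$. By (5.21), for a large fixed $r$, the points $r\min(y,aw)$ lie in $\mathcal S$ for all $a\in[1/2,1]$. For $a$ close to $1$, they differ only in the $j$th coordinate. □

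Fix a ball $K$ and pass to a subsequence along which $\mathbb A_n$ converges in $\mathcal C^{0,s}(K)$ to a tight limit $\mathbb T$. The set $\mathcal D\subset K$ of points of differentiability of $\ell$ is dense, by convexity and homogeneity.

By (5.18) and continuity of its paths, $\mathbb T$ is a centered Gaussian process. On $\mathcal D$ it has the covariance of
$$\varphi_t=-f_t+\sum_j\partial_j\ell(t)f_{j,t}.\tag{5.22}$$
The maps $t\mapsto f_t$ and $t\mapsto f_{j,t}$ are Lipschitz into $\mathcal H$ for every extreme-value copula. By Lemma 5.4 and compactness, the Gram matrices of the $f_{j,t}$ are uniformly positive definite on $K$. Thus, for $t,t'\in\mathcal D$,
$$\|\nabla\ell(t)-\nabla\ell(t')\|\lesssim\big[\mathbb E\{\mathbb T(t)-\mathbb T(t')\}^2\big]^{1/2}+\|t-t'\|.\tag{5.23}$$

The right side tends to zero uniformly as $\|t-t'\|\to0$. At an interior point, the subdifferential of a convex function is the closed convex hull of the limits of its gradients [Rockafellar, 1970, Theorem 25.6]. It follows that $\ell$ is differentiable in the relative interior of $K$, and that (5.23) holds there.

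*The case $s<1$.* Each $\mathbb A_n$ is Lipschitz on $K$, so it belongs to the closed subspace $c^s(K)$. Hence $\mathbb T\in c^s(K)$ almost surely. Centered Gaussian variables that tend to zero in probability also do so in $L^2$. So the right side of (5.23) is $o(\|t-t'\|^s)$ uniformly. As $K$ was arbitrary, (S$_s$) follows.

*The case $s=1$.* The difference quotients of $\mathbb T$ are Gaussian and bounded in probability, hence bounded in $L^2$. By (5.23), applied to all balls, $\nabla\ell$ is locally Lipschitz on $O$. So (5.10) holds with $s=1$.

The derivation of (5.19) used only Lemma 5.2(a), (b) and Lemma 5.3, so (5.19) remains valid. Its term involving $F_j^\circ-F_j$ is continuous in $t$ with probability tending to one, and its other terms are regular. Hence the $L^\infty$-distance of $\nabla\mathbb A_n$ from the continuous functions is $o_P(1)$. This distance is a continuous functional on $\mathcal C^{0,1}(K)$, so $\mathbb T$ has continuously differentiable paths.

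Since $\mathbb T$ is Gaussian, $t\mapsto\mathbb T(t)$ is then continuously differentiable in $L^2$. The covariances agree, so $t\mapsto\varphi_t$ is continuously differentiable in $\mathcal H$.

The same holds for $f_t$ and $f_{j,t}$, by dominated convergence. Indeed, they are Lipschitz in $t$ with a deterministic constant. For each fixed $t$ they are almost surely continuously differentiable near $t$, because the minimum of the $Y_k/t_k$ is attained at a single index.

Now take inner products of (5.22) with $f_{1,t},\dots,f_{d,t}$ and invert the Gram matrix. This expresses $\nabla\ell(t)$ as a continuously differentiable function of $t$ in the relative interior of $K$. As $K$ was arbitrary, (S$_1$) follows. □

## References

[Berghaus et al., 2013] Berghaus, B., Bücher, A., and Dette, H. Minimum distance estimators of the Pickands dependence function and related tests of multivariate extreme-value dependence. *J. Soc. Fr. Stat.*, 154(1).

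[Berghaus et al., 2017] Berghaus, B., Bücher, A., and Volgushev, S. Weak convergence of the empirical copula process with respect to weighted metrics. *Bernoulli*, 23:743–772.

[Berghaus and Segers, 2018] Berghaus, B. and Segers, J. Weak convergence of the weighted empirical beta copula process. *J. Multivariate Anal.*, 166:266–281.

[Boucheron et al., 2005] Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375.

[Bücher et al., 2011] Bücher, A., Dette, H., and Volgushev, S. New estimators of the Pickands dependence function and a test for extreme-value dependence. *Ann. Statist.*, 39:1963–2006.

[Bücher et al., 2014] Bücher, A., Segers, J., and Volgushev, S. When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. *Ann. Statist.*, 42:1598–1634.

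[Bücher et al., 2026] Bücher, A., Choi, Y., Effertz, K., and Volgushev, S. Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

[Bücher and Pakzad, 2025] Bücher, A. and Pakzad, C. The empirical copula process in high dimensions: Stute's representation and applications. arXiv:2405.05597.

[Capéraà et al., 1997] Capéraà, P., Fougères, A.-L., and Genest, C. A nonparametric estimation procedure for bivariate extreme value copulas. *Biometrika*, 84:567–577.

[Einmahl et al., 2001] Einmahl, J. H. J., de Haan, L., and Piterbarg, V. I. Nonparametric estimation of the spectral measure of an extreme value distribution. *Ann. Statist.*, 29:1401–1423.

[Einmahl and Segers, 2009] Einmahl, J. H. J. and Segers, J. Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. *Ann. Statist.*, 37:2953–2989.

[Evans and Gariepy, 1992] Evans, L. C. and Gariepy, R. F. *Measure Theory and Fine Properties of Functions*. CRC Press.

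[Genest and Segers, 2009] Genest, C. and Segers, J. Rank-based inference for bivariate extreme-value copulas. *Ann. Statist.*, 37:2990–3022.

[Gudendorf and Segers, 2012] Gudendorf, G. and Segers, J. Nonparametric estimation of multivariate extreme-value copulas. *J. Statist. Plann. Inference*, 142:3073–3085.

[Peng et al., 2013] Peng, L., Qian, L., and Yang, J. Weighted estimation of the dependence function for an extreme-value distribution. *Bernoulli*, 19:492–520.

[Pickands, 1981] Pickands, J. Multivariate extreme value distributions. *Bull. Inst. Internat. Statist.*, 49:859–878.

[Radulović et al., 2017] Radulović, D., Wegkamp, M., and Zhao, Y. Weak convergence of empirical copula processes indexed by functions. *Bernoulli*, 23:3346–3384.

[Rockafellar, 1970] Rockafellar, R. T. *Convex Analysis*. Princeton University Press.

[Segers, 2012] Segers, J. Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli*, 18:764–782.

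[Shorack and Wellner, 1986] Shorack, G. R. and Wellner, J. A. *Empirical Processes with Applications to Statistics*. Wiley.

[Stute, 1984] Stute, W. The oscillation behavior of empirical processes: the multivariate case. *Ann. Probab.*, 12:361–379.

[van der Vaart and Wellner, 1996] van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer.

[van der Vaart and Wellner, 2007] van der Vaart, A. W. and Wellner, J. A. Empirical processes indexed by estimated functions. *IMS Lecture Notes Monogr. Ser.*, 55:234–252.

[Zhang et al., 2008] Zhang, D., Wells, M. T., and Peng, L. Nonparametric estimation of the dependence function for a multivariate extreme value distribution. *J. Multivariate Anal.*, 99:577–588.
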